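# The Price of Non-Uniqueness in NP-Oracle-Based Functional Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional synthesis asks for a circuit that selects a valid output for each input of a Boolean relation. Juba and Meel showed that if an output variable is uniquely defined by a circuit of size $s$, then a circuit of size $O(s^2)$ can be found with an NP oracle, however large the specification is. We determine how far this guarantee can be improved, and how far it extends to relations.

Consider specifications, given as circuits, with $n$ inputs and at most $\ell\le\mathsf{poly}(n)$ valid outputs per input. Plurality voting synthesizes a circuit of size $\tilde O(\ell n s)$ whenever one of size $s$ exists, where $s$ is at least the number of variables. Our main result is a matching lower bound. Unless the polynomial hierarchy collapses, no randomized polynomial-time algorithm with an NP oracle guarantees size $\ell n^{1-\varepsilon}s$ for any fixed $\varepsilon>0$, even with only about $\log\ell$ output bits. For a uniquely defined variable, when some inputs may have no valid output, this rules out size $s^{2-\varepsilon}$. For algorithms that see the specification only through polynomially many counterexample and input queries, we prove an unconditional lower bound on the size of the candidates they propose, tight up to polylogarithmic factors.

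## 1 Introduction

A relational specification $F(X,Y)$ states which assignments to the outputs $Y=\{Y_1,\dots,Y_m\}$ are acceptable for each assignment to the inputs $X=\{X_1,\dots,X_n\}$. Functional synthesis turns it into an implementation: a *Skolem circuit* $\Psi$ with $\exists Y\,F(X,Y)\equiv F(X,\Psi(X))$. Modern tools do this through repeated calls to a SAT solver (John et al. 2015; Golia, Roy, and Meel 2020).

Juba and Meel (2025) model such tools as polynomial-time algorithms with an NP oracle. For a uniquely defined variable, they obtain a circuit whose size is quadratic in that of the best one and independent of $|F|$. They ask how much of this survives without uniqueness, and point to the difficulty of extending majority vote to several output bits.

We answer in terms of the *ambiguity* $\ell$ of the specification, the largest number of valid outputs of any input. Suppose that a Skolem circuit of size $s\ge n+m$ exists and that $\ell$ and $s$ are polynomial in $n$. Our results are as follows.

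1. **A tight lower bound.** It is $\Sigma_2^p$-hard, under randomized reductions, to distinguish specifications with Skolem circuits of size $s$ from those that need size more than $\ell n^{1-\varepsilon}s$. This holds with $m=\max(1,\lfloor\log\ell\rfloor)$ outputs (Theorem 2). Thus, unless the polynomial hierarchy collapses, each of the first $O(\log n)$ output bits doubles the overhead that every efficient NP-oracle algorithm must pay.

2. **The two extremes.** Under the same assumption, the quadratic guarantee for uniquely defined variables cannot be lowered to $s^{2-\varepsilon}$. Here, as in Juba and Meel, some inputs may have no valid output (Corollary 1). At the other extreme, specifications that exclude at most one output per input have a trivial Skolem circuit of size $|F|+1$. Even with logarithmically many outputs, size $|F|^{1-\delta}$ cannot be guaranteed when size $|F|^{\delta}$ is possible (Corollary 2).

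3. **An unconditional lower bound.** An algorithm that accesses $F$ only through polynomially many counterexample and input queries must propose candidates of size $\tilde\Omega(\ell ns)$, whatever its running time (Theorem 3).

4. **A matching algorithm.** Replacing majority vote by plurality vote gives size $\tilde O(\ell ns)$ (Theorem 4). This is a routine extension of known methods, included to show that the lower bounds are tight.

All the lower bounds come from one construction (Theorem 1). It applies to unrestricted circuits and uses no cryptographic assumption. The results are asymptotic, and we have not optimized the constants in the exponents.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 proves the lower bounds, Section 5 gives the algorithm, and Section 6 concludes.

## 2 Preliminaries

Circuits have arbitrary gates of fan-in two and may use constants. Size is the number of gates. Specifications are given as circuits, logarithms are to base two, and $[k]=\{1,\dots,k\}$.

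An output $y$ is *valid* for an input $x$ if $F(x,y)=1$. A Skolem circuit must return a valid output on every input that has one. We write $\mathrm{opt}(F)$ for the least size of a Skolem circuit. A single output variable is *uniquely defined* exactly when the ambiguity is at most one.

**Definition 1.** An *efficient synthesizer with overhead $\rho$* is a randomized algorithm with an NP oracle. It receives $(F,\ell,s)$, where $F$ has ambiguity at most $\ell$ and $s\ge\max(\mathrm{opt}(F),\,n+m)$. It runs in time $\mathsf{poly}(|F|,\ell,s)$ and, with probability at least $2/3$, returns a Skolem circuit of size at most $\rho s$.

An *$a$-sentence* is a circuit $\varphi(Z,W)$ with $|Z|=|W|=a$ and at most $a$ gates. It is *true* if some *witness* $z$ satisfies $\varphi(z,w)=1$ for all $w$. Deciding truth is $\Sigma_2^p$-complete. If $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$, then the polynomial hierarchy collapses to $\mathsf{BPP}^{\mathsf{NP}}$. This is the relativized form of the fact that $\mathsf{NP}\subseteq\mathsf{BPP}$ implies $\mathsf{PH}=\mathsf{BPP}$ (Zachos 1988).

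### 2.1 Probabilistic Tools

We write $\mathrm{dist}$ for Hamming distance and recall two standard facts.

**Lemma 1.** Let $A\subseteq\{0,1\}^N$ be nonempty, let $r>0$, and let $\Theta\in\{0,1\}^N$ be uniform. Then
$$\Pr[\Theta\in A]\cdot\Pr[\mathrm{dist}(\Theta,A)\ge r]\le e^{-r^2/N}.$$

*Proof.* Let $d$ be the mean of $\mathrm{dist}(\Theta,A)$. By the bounded differences inequality (McDiarmid 1989), a deviation of at least $t$ from $d$ in a given direction has probability at most $e^{-2t^2/N}$. So the first factor is at most $e^{-2d^2/N}$, which suffices if $r\le d$. Otherwise the second factor is at most $e^{-2(r-d)^2/N}$, and $d^2+(r-d)^2\ge r^2/2$. ∎

**Lemma 2.** If the probabilities of finitely many pairwise independent events sum to $\mu>0$, then at least one occurs with probability at least $\mu/(1+\mu)$.

*Proof.* The number of events that occur has mean $\mu$ and second moment at most $\mu+\mu^2$. Apply the Cauchy–Schwarz inequality. ∎

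## 3 Background

### 3.1 Functional Synthesis

Guess-check-repair tools test a candidate $H$ by asking a SAT solver to satisfy $F(X,Y)\wedge\neg F(X,H(X))$. They then revise the candidate using the counterexample (John et al. 2015). Uniquely defined variables are often handled separately, by interpolation (Slivovsky 2020).

Juba and Meel (2025) prove lower bounds for two particular methods. One is resolution-based interpolation. The other is a sampling algorithm that fixes the outputs one at a time, for which they exhibit a $2^{\Omega(m)}$ blow-up. On the positive side, their Theorem 7 defines a unique output as a majority of $O(s)$ circuits of size $s$. Their algorithms for non-unique outputs place copies of $F$ inside the Skolem circuit, so those size guarantees depend on $|F|$.

### 3.2 Computational Learning Theory

The majority construction is due to Bshouty et al. (1996), who learn circuits from counterexamples with an NP oracle by voting among $O(n)$ consistent circuits. When there are many labels and the learner is told only that its answer was wrong, the number of *rounds* is known to grow nearly linearly with the number of labels (Auer and Long 1999; Braverman et al. 2026). We bound the *size* of the circuit, and our main bound holds even when the algorithm can read the whole specification.

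### 3.3 Hardness of Minimization

Umans (1999) proved polynomial-factor $\Sigma_2^p$-hardness of approximation for DNF minimization and succinct set cover. Dick and Umans (2009) matched one bound of this kind with an NP-oracle algorithm. Exact formula minimization is also $\Sigma_2^p$-complete (Buchfuhrer and Umans 2011; Jaakkola 2026). These results concern covers and restricted representations.

For general circuits and programs, Ilango, Loff, and Oliveira (2020) and Hirahara (2022) prove hardness by planting incompressible random data. Hirahara and Nanashima (2026) obtain sharp inapproximability factors for description length in agnostic learning. That hardness is at the level of NP, so it does not constrain an algorithm with an NP oracle. We know of no earlier lower bound on synthesis overhead in terms of the ambiguity.

Our construction borrows several ideas:

- From Umans, we take the encoding of the existential witness by a code with short lists.
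- From the work on circuit minimization just cited, we take the use of random data.
- The code is that of Parvaresh and Vardy (2005), analyzed as in Guruswami, Umans, and Vadhan (2009).
- The masks adapt the random shifts of Lautemann (1983).
- Lemma 1 is used as in proofs that adversarial examples are unavoidable (Mahloujifar, Diochnos, and Mahmoody 2019).

## 4 Limitations of NP-Oracle-Based Synthesis

Call integers $(a,n,m,s)$ *admissible* if $a$ exceeds a sufficiently large absolute constant and
$$1\le m\le a,\qquad a^{75}\le n,\qquad n+m\le s\le 2^a .$$
In Sections 4.1 and 4.2, all implied constants and degrees of polynomials are absolute.

**Theorem 1.** There are a constant $c\ge2$ and a randomized algorithm with the following behavior. Given admissible $(a,n,m,s)$ and an $a$-sentence $\varphi$, it runs in time $\mathsf{poly}(2^ms)$ and outputs a specification $F_\varphi$ with $n$ inputs, $m$ outputs, and size at most $2^m s n^c$. Its random choices do not depend on $\varphi$. With probability at least $0.9$, the following hold for all $\varphi$ simultaneously:

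1. Every input of $F_\varphi$ has at most one invalid output.
2. If $\varphi$ is true, then $\mathrm{opt}(F_\varphi)\le s$.
3. If $\varphi$ is false, then $\mathrm{opt}(F_\varphi)>S:=2^m ns/a^{75}$.

We first describe the idea. The main part of an input is a matrix with $m$ rows. The specification contains many random matrices, called centers. Near a center it forbids the output $0^m$. Near the matrix obtained by complementing the rows selected by $y$, it forbids $y$.

Every string $z$ provides a cheap way to read one bit from each row, such that complementing the row complements the bit. Consider a circuit that outputs these $m$ bits plus an offset. Each center rules out about one offset, so a single offset can serve $2^{m-1}$ centers.

Moving away from a center may corrupt the bits that are read, but essentially only for a short list of strings $z$. The specification enforces its prohibition only if the input proves that no string on the list is a witness. A witness therefore yields a small correct circuit. If there is no witness, a circuit must cope with the entire neighborhood of every center, and this costs nearly $n$ bits of description per center.

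### 4.1 Reading a Bit in the Presence of Noise

Let $L=a^\kappa$ be the largest power of $a$ with $a^{35}L\le n$. Then
$$L>n/a^{36}\ge a^{39},\qquad \kappa\le\log n\le a .$$
Let $q$ be the least prime that is at least $a^9$, and let $D$ be the least odd integer that is at least $a^{23}$. Thus $q\le2a^9$ and $D\le 2a^{23}$. A *block* is a bit string indexed by
$$P=\mathbb F_q\times[D]\times[2L],\qquad |P|\le 8a^{32}L .$$

Fix an irreducible $\pi\in\mathbb F_q[t]$ of degree $a$. One can be found deterministically in time $\mathsf{poly}(q,a)$ (Shoup 1990). For $z\in\{0,1\}^a$, let $f_z\in\mathbb F_q[t]$ have coefficient vector $z$, and put $f_{z,i}=f_z^{\,a^i}\bmod\pi$. The Parvaresh–Vardy encoding of $z$ is
$$\mathrm{PV}(z,\alpha)=\big(f_{z,0}(\alpha),\dots,f_{z,\kappa-1}(\alpha)\big)\in\mathbb F_q^\kappa,\qquad\alpha\in\mathbb F_q .$$
We include the usual list-recovery argument for our parameters.

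**Lemma 3.** Let $T\subseteq\mathbb F_q^\kappa$ with $|T|<L$. Fewer than $L$ strings $z$ satisfy $\mathrm{PV}(z,\alpha)\in T$ for at least $a^3$ values of $\alpha$. They can be listed deterministically in time $\mathsf{poly}(n)$.

*Proof.* There are $L>|T|$ monomials in $\kappa$ variables with all individual degrees below $a$. Linear algebra therefore gives a nonzero combination $Q$ of them that vanishes on $T$.

Let $z$ be as in the statement. The polynomial $Q(f_{z,0},\dots,f_{z,\kappa-1})$ has degree at most $\kappa(a-1)^2<a^3$ and at least $a^3$ roots, so it is zero. Reducing modulo $\pi$ shows that $f_z$ is a root, in the field $\mathbb F_q[t]/(\pi)$, of
$$Q^*(\xi)=Q\big(\xi,\xi^a,\dots,\xi^{a^{\kappa-1}}\big).$$
Distinct monomials of $Q$ give distinct powers of $\xi$, so $Q^*$ is nonzero and has degree below $L$. Its roots can be found deterministically in time $\mathsf{poly}(q,a,L)$ (Berlekamp 1970). We then test each root. ∎

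**Lemma 4.** A randomized $\mathsf{poly}(n)$-time procedure defines functions $g_z:\{0,1\}^P\to\{0,1\}$ for all $z\in\{0,1\}^a$, and builds a circuit $\Lambda$. This circuit maps each $E\subseteq P$ with $|E|\le L$ to a list $\Lambda(E)$ of fewer than $L$ strings in $\{0,1\}^a$. With probability at least $1-2^{-a}$, the following hold for every $z$:

1. The function $g_z$ has a circuit of size $O(a^{32})$, and complementing its whole argument complements its value.
2. Call a block $B$ *stable for $z$* if $g_z(B')=g_z(B)$ whenever $|E|\le L$, $z\notin\Lambda(E)$, and $B'$ agrees with $B$ outside $E$. A uniformly random block is stable for $z$ with probability at least $1-1/(4a)$.

*Proof.* Choose independent uniformly random functions $h_\beta:\mathbb F_q^\kappa\to[2L]$ for $\beta\in[D]$. Their tables have polynomial size, since $q^\kappa\le L^{10}$. Define
$$g_z(B)=\operatorname*{Maj}_{\alpha\in\mathbb F_q}\ \operatorname*{Maj}_{\beta\in[D]}\ B\big(\alpha,\beta,h_\beta(\mathrm{PV}(z,\alpha))\big).$$
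This reads $qD=O(a^{32})$ distinct positions. Majority has linear-size circuits, and $q$ and $D$ are odd, so item 1 holds.

**Step 1: The lists.** For $E\subseteq P$, let $\bar E\subseteq[D]\times[2L]$ be its projection to the last two coordinates. Put
$$T(E)=\{v\in\mathbb F_q^\kappa:\ (\beta,h_\beta(v))\in\bar E\text{ for at least }12a\text{ values of }\beta\}.$$
We claim that, with probability at least $1-2^{-aL}$, we have $|T(E)|<L$ whenever $|E|\le L$.

By monotonicity it suffices to consider projections $\bar E$ of size exactly $L$. For fixed $\bar E$ and $v$, the number of such $\beta$ is a sum of independent indicators with mean $1/2$. A union bound over sets of $12a$ indices gives $\Pr[v\in T(E)]\le 2^{-12a}$. These events are independent for different $v$.

There are at most $(2DL)^L\le2^{aL}$ choices of $\bar E$, and at most $q^{\kappa L}\le2^{10aL}$ choices of $L$ distinct vectors $v$. The claim therefore fails with probability at most $2^{aL+10aL-12aL}$.

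Let $\Lambda(E)$ be the list that Lemma 3 gives for $T(E)$, or the empty list if $|T(E)|\ge L$. From now on, assume that the claim holds.

**Step 2: Large margins give stability.** Suppose that, on the block $B$,

- the number of ones in each inner vote differs from $D/2$ by at least $12a$, and
- the number of ones in the outer vote differs from $q/2$ by at least $a^3$.

Let $|E|\le L$ and $z\notin\Lambda(E)$. Fewer than $a^3$ values of $\alpha$ have $\mathrm{PV}(z,\alpha)\in T(E)$. For any other $\alpha$, the inner vote reads fewer than $12a$ positions of $E$, so changes inside $E$ cannot alter its result. Hence fewer than $a^3$ inner results change, and the outer result stays the same. So $B$ is stable for $z$.

**Step 3: Margins are usually large.** Let $k$ be odd and let $t$ be a positive integer. A sum of $k$ uniform bits is at distance less than $t$ from $k/2$ with probability at most $2t/\sqrt k$. For uniform $B$, the inner results are independent uniform bits. So one of the two conditions fails with probability at most
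$$q\cdot\frac{24a}{\sqrt D}+\frac{2a^3}{\sqrt q}\le 50a^{-3/2}\le\frac1{4a}.\qquad∎$$

### 4.2 The Hard Specifications

*Proof of Theorem 1.* Run the procedure of Lemma 4. In the analysis, we fix an outcome on which it succeeds.

A *matrix* $M$ consists of blocks $M[k,\tau]$, for rows $k\in[m]$ and columns $\tau\in[6a]$. It has
$$N=6am|P|\le48a^{34}L$$
bits. For $y\in\{0,1\}^m$, let $M\oplus y$ be the matrix obtained by complementing every row $k$ with $y_k=1$.

For two matrices $M$ and $\Theta$, let $E(M,\Theta)\subseteq P$ be the set of positions at which some block of $M$ differs from the corresponding block of $\Theta$. Note that $|E(M,\Theta)|\le\mathrm{dist}(M,\Theta)$.

A string $(w_1,\dots,w_L)\in(\{0,1\}^a)^L$ *refutes* a list $z_1,\dots,z_d$, where $d<L$, if $\varphi(z_t,w_t)=0$ for all $t\le d$.

**Step 1: The construction.** Let $G$ be the largest power of two that is at most $s/a^2$. For every pair $(j,i)\in[G]\times[2^{m-1}]$, choose independently and uniformly

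- a matrix $\Theta_{j,i}$, called a *center*, and
- $L$ affine maps $p_{j,i,r}:\mathbb F_2^m\to\mathbb F_2^{aL}$, for $r\in[L]$, called *masks*.

An input is a triple $x=(j,M,u)$, where $j\in[G]$, $M$ is a matrix, and $u\in\{0,1\}^{aL}$. This takes at most $a+N+aL\le a^{35}L\le n$ bits. The remaining input bits are ignored, and we set them to zero whenever we construct an input.

Define $F_\varphi(x,y)=0$ if and only if there are $i$ and $r$ such that

- **(A)** $\mathrm{dist}(M\oplus y,\Theta_{j,i})\le L$, and
- **(B)** $u\oplus p_{j,i,r}(y)$ refutes the list $\Lambda\big(E(M\oplus y,\Theta_{j,i})\big)$.

Each triple $(j,i,r)$ contributes a test of size $\mathsf{poly}(n)$. This gives the claimed size and running time.

**Step 2: At most one output is invalid.** We show that, with high probability, for every $j$ the matrices $\Theta_{j,i}\oplus y$ for distinct pairs $(i,y)$ are more than $2L$ apart.

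Two of them with the same $i$ differ on a whole row, which has more than $2L$ bits. Two with different $i$ have a uniformly random difference. By Hoeffding's inequality, its weight is at most $2L\le N/4$ with probability at most $e^{-N/8}$. There are at most $G\,2^{4m}\le2^{5a}$ pairs to consider, so the failure probability is at most $2^{5a}e^{-N/8}\le2^{-a}$.

Outside this failure event, for each input at most one pair $(i,y)$ satisfies (A). This proves item 1.

**Step 3: True sentences give small circuits.** Fix $z$, $j$, and a column $\tau$. For each $i$, let $U_i$ be the set of all $\sigma\in\{0,1\}^m$ such that
$$\sigma_k=g_z(\Theta_{j,i}[k,\tau])\quad\text{for every row $k$ in which $\Theta_{j,i}[k,\tau]$ is stable for $z$.}$$
Each unstable row doubles $|U_i|$, and the rows are independent. Hence
$$\mathbb E|U_i|\le\Big(1+\frac1{4a}\Big)^m\le e^{1/4}<\frac43 .$$
By Markov's inequality, the $2^{m-1}$ sets $U_i$ cover $\{0,1\}^m$ with probability at most $2/3$. The columns are independent, so this happens in all $6a$ columns with probability at most $(2/3)^{6a}\le2^{-3a}$.

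There are at most $2^{2a}$ pairs $(z,j)$. So, except with probability $2^{-a}$, every such pair has a column $\tau$ and an offset $\sigma$ lying outside all the corresponding sets $U_i$. This event does not involve $\varphi$.

Now let $z$ be a witness for $\varphi$, and let $(\tau_j,\sigma_j)$ be such a column and offset for $(z,j)$. Define $\Psi(j,M,u)=y$ by
$$y_k=g_z(M[k,\tau_j])\oplus\sigma_{j,k}\qquad(k\in[m]).$$
Evaluating $g_z$ on all $6am$ blocks takes $O(a^{34})$ gates. Looking up $\sigma_j$, and $\tau_j$ in unary, takes $O(aG)$ gates. Selecting the column and adding the offset takes $O(a^2)$ more. The total is $O(a^{34}+s/a)$, which is at most $s$.

Suppose that this $y$ were invalid, with (A) and (B) holding for $i$ and $r$. A list containing the witness $z$ cannot be refuted, so $z\notin\Lambda(E(M\oplus y,\Theta_{j,i}))$. For every row $k$ in which $\Theta_{j,i}[k,\tau_j]$ is stable for $z$, Lemma 4 then gives
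$$g_z(\Theta_{j,i}[k,\tau_j])=g_z\big((M\oplus y)[k,\tau_j]\big)=g_z(M[k,\tau_j])\oplus y_k=\sigma_{j,k}.$$
So $\sigma_j\in U_i$, contrary to its choice. This proves item 2.

**Step 4: False sentences force large circuits.** Fix a false $\varphi$ and a circuit $C$ with $n$ inputs and $m$ outputs. Say that $C$ *fails at $(j,i)$* if (A) and (B) hold with this $i$, for some $r$, some input $x=(j,M,u)$, and $y=C(x)$. This event depends only on the center and masks of $(j,i)$, so these events are mutually independent.

Fix $(j,i)$, and define the score of a matrix by
$$\mu(M)=\sum_{y\in\{0,1\}^m}\Pr_u\big[C(j,M\oplus y,u)=y\big],$$
where $u$ is uniform. If $M$ is uniform, then so is each $M\oplus y$. Therefore
$$\mathbb E_M\,\mu(M)=\sum_y\Pr_{M,u}[C(j,M,u)=y]=1 .$$
Since $\mu\le2^m$, the set $A=\{M:\mu(M)\ge1/2\}$ has density at least $2^{-m-1}$.

Put $\lambda=L/a^{35}$. Then $\lambda>n/a^{71}\ge a^4$ and $L^2/N\ge a\lambda/48$. By Lemma 1,
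$$\Pr[\mathrm{dist}(\Theta_{j,i},A)>L]\le2^{a+1}e^{-a\lambda/48}\le2^{-\lambda-1}.\tag{1}$$

Condition on a center within distance $L$ of some $M\in A$, and fix such an $M$. Because $\varphi$ is false, some string $w$ refutes $\Lambda(E(M,\Theta_{j,i}))$. Both $M$ and $w$ are chosen without looking at the masks. For every $r$ and $y$, the input
$$x_{r,y}=\big(j,\ M\oplus y,\ w\oplus p_{j,i,r}(y)\big)$$
satisfies (A) and (B) together with the output $y$. So $C$ fails at $(j,i)$ as soon as $C(x_{r,y})=y$ for some $r$ and $y$.

For fixed $r$, the values $p_{j,i,r}(y)$ are uniform and pairwise independent. The $2^m$ events $C(x_{r,y})=y$ are therefore pairwise independent, and their probabilities sum to $\mu(M)\ge1/2$. By Lemma 2, one of them occurs with probability at least $1/3$.

The $L$ masks are independent, so $C$ escapes all of them with probability at most $(2/3)^L\le2^{-\lambda-1}$. Together with (1), this shows that $C$ avoids failing at $(j,i)$ with probability at most $2^{-\lambda}$.

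Since $G>s/(2a^2)$, we have
$$\lambda\,G\,2^{m-1}>\frac{2^m ns}{4a^{73}}=\frac{a^2S}{4}.$$
Thus $C$ is valid on all inputs with probability at most $2^{-a^2S/4}$.

As $n+m\le S\le2^{3a}$, there are $2^{O(S\log S)}=2^{O(aS)}$ circuits of size at most $S$. There are $2^{O(a\log a)}$ sentences. By a union bound, except with probability $2^{-a}$, no circuit of size at most $S$ is valid on all inputs of $F_\varphi$ for any false $\varphi$. By item 1 every input has a valid output, so no such circuit is a Skolem circuit. This proves item 3.

The failure probabilities of Lemma 4 and Steps 2–4 add up to at most $4\cdot2^{-a}<0.1$. ∎

### 4.3 Limitations of Efficient Synthesizers

We can now prove the main result. Hardness is under randomized polynomial-time many-one reductions with bounded error.

**Theorem 2.** Fix $\varepsilon>0$ and polynomially bounded, polynomial-time computable integer functions $\ell=\ell(n)\ge1$ and $s=s(n)\ge2n$. Consider specifications with $n$ inputs, $m=\max(1,\lfloor\log\ell\rfloor)$ outputs, and ambiguity at most $\ell$. It is $\Sigma_2^p$-hard to distinguish
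$$\mathrm{opt}(F)\le s\qquad\text{from}\qquad\mathrm{opt}(F)>\ell\,n^{1-\varepsilon}s .$$
Unless the polynomial hierarchy collapses, no efficient synthesizer has overhead $\ell n^{1-\varepsilon}$ on these specifications.

*Proof.* We may assume $\varepsilon\le1$. Given an $a$-sentence $\varphi$, padded so that $a$ is large, set $n=a^{\lceil76/\varepsilon\rceil}$. The parameters are admissible, and Theorem 1 builds $F_\varphi$ in time $\mathsf{poly}(a)$. Since $2^m\ge\ell/2$ and $n^\varepsilon\ge2a^{75}$, we have $S\ge\ell n^{1-\varepsilon}s$.

If $\ell\ge2$, take $F=F_\varphi$, whose ambiguity is at most $2^m\le\ell$. If $\ell=1$, then $m=1$, and we take
$$F(X,Y_1)=F_\varphi(X,Y_1)\wedge\neg F_\varphi(X,\neg Y_1).$$
This has ambiguity at most one. On inputs where $F_\varphi$ excludes one output, $F$ requires the other. On inputs where it excludes neither, $F$ has no valid output and imposes no requirement. By item 1 of Theorem 1, the two specifications have the same Skolem circuits. This proves hardness.

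Given a synthesizer, run it on $(F,\ell,s)$ up to its time bound. Accept if it returns a circuit of size at most $\ell n^{1-\varepsilon}s$ and an NP query confirms that this is a Skolem circuit. True sentences are accepted with probability at least $0.9\cdot\frac23=0.6$, and false ones with probability at most $0.1$. Hence $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$. ∎

The case $\ell=1$ shows that the exponent two obtained by Juba and Meel is optimal, unless the hierarchy collapses.

**Corollary 1.** Fix $\varepsilon>0$. Consider specifications with one uniquely defined output, where some inputs may have no valid output, and let $s=2n$. It is $\Sigma_2^p$-hard to distinguish $\mathrm{opt}(F)\le s$ from $\mathrm{opt}(F)>s^{2-\varepsilon}$.

*Proof.* Apply Theorem 2 with $\ell=1$ and $\varepsilon/2$. For large $n$, we have $n^{1-\varepsilon/2}s\ge s^{2-\varepsilon}$. ∎

Adding one further output for each gate turns this specification into a 3-CNF in which every output is uniquely defined. The same gap then holds for the size of the definition of $Y_1$.

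When the ambiguity is a large polynomial, the gap spans almost the whole specification. If every input has at most one invalid output, then $x\mapsto(\neg F(x,0^m),0,\dots,0)$ is a Skolem circuit of size at most $|F|+1$. An NP oracle can guarantee little more.

**Corollary 2.** Fix $0<\delta<1/2$. Consider pairs $(F,b)$ in which $F$ has size at most $b$, at most $b^\delta$ inputs, at most $\log b$ outputs, and at most one invalid output per input. It is $\Sigma_2^p$-hard to distinguish $\mathrm{opt}(F)\le b^\delta$ from $\mathrm{opt}(F)>b^{1-\delta}$.

*Proof.* In Theorem 1 take $n=a^{75}$, $s=2n$, $m=\lceil (c/\delta)\log n\rceil$, and $b=2^msn^c$. Then $n\le s\le n^c\le b^\delta$, and $S=b/n^c\ge b^{1-\delta}$. ∎

By padding with unused gates, we may take $|F|=b$.

### 4.4 Limitations of Counterexample-Guided Algorithms

No complexity assumption is needed if the algorithm cannot inspect the circuit for $F$.

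**Definition 2.** A *counterexample-guided algorithm* is randomized and computationally unbounded. It knows $n$, $m$, and $s$, and accesses $F$ through two kinds of query:

- It may name an input and receive the set of all its valid outputs.
- It may propose a circuit. A Skolem circuit is accepted. For any other circuit, the algorithm receives an adversarially chosen counterexample, together with all its valid outputs.

The algorithm *succeeds* if one of its proposals is accepted.

**Theorem 3.** Let $(a,n,m,s)$ be admissible. Suppose that a counterexample-guided algorithm makes at most $K$ queries and proposes only circuits of size at most $2^mns/a^{75}$. Then, on some specification with $n$ inputs, $m$ outputs, and $\mathrm{opt}(F)\le s$, it succeeds with probability at most $Kn/2^a$.

*Proof.* Fix random choices that avoid all the failure events in the proof of Theorem 1. For $z\in\{0,1\}^a$, let $F_z$ be the specification for the true sentence $\varphi(Z,W)=[Z=z]$. Let $F_\bot$ be the specification for the constant-zero sentence. Then $\mathrm{opt}(F_z)\le s$ and $\mathrm{opt}(F_\bot)>S$.

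For an input $x$, at most one pair $(i,y)$ satisfies (A). Let $\Lambda_x$ be the corresponding list in (B), or the empty list if there is no such pair. For $F_\bot$, every string refutes every list. For $F_z$, every string refutes every list that omits $z$. Therefore
$$F_z(x,\cdot)=F_\bot(x,\cdot)\qquad\text{whenever }z\notin\Lambda_x .$$

For each circuit $C$ of size at most $S$, fix a counterexample $x_C$ with respect to $F_\bot$. The adversary answers a proposal $C$ with $x_C$ whenever that is a counterexample for the actual specification.

Fix the algorithm's coins and run it on $F_\bot$. No proposal is accepted, and at most $K$ inputs appear. If $z$ lies on none of their lists, the run on $F_z$ is identical. So the algorithm succeeds for at most $KL\le Kn$ strings $z$. Averaging over the coins and over $z$ proves the theorem. ∎

If $K$, $s$, and $\ell=2^m$ are polynomial in $n$, we may choose $a=O(\log n)$ with $2^a\ge\max(2Kn,s,\ell)$. Success with probability $2/3$ then requires proposals of size $\Omega(\ell ns/\log^{75}n)$.

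## 5 The Power of Plurality Vote

We now show that the lower bounds can be met. The algorithm is that of Bshouty et al. (1996), as adapted by Juba and Meel, with a larger sample and a plurality vote.

**Theorem 4.** There is an efficient synthesizer with overhead $O(\ell n\log^2(2\ell n))$. It can be run as a counterexample-guided algorithm that makes $O(\ell s\log s)$ proposals, each of size $O(\ell ns\log^2(2\ell n))$.

*Proof.* Let $\mathcal V$ be the set of descriptions of circuits of size at most $s$ that are valid on all counterexamples seen so far. Initially $|\mathcal V|=2^{O(s\log s)}$, and $\mathcal V$ always contains a Skolem circuit. Put $t=2\ell(n+1)$ and repeat the following steps.

**Step 1: Sample.** Draw $t$ independent uniform members of $\mathcal V$. Membership in $\mathcal V$ is decidable in polynomial time, so this takes expected polynomial time with an NP oracle (Bellare, Goldreich, and Petrank 2000).

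**Step 2: Vote.** Let $H(x)$ be a most frequent output of the sampled circuits on $x$. Sorting the $t$ outputs with a network of $O(t\log^2t)$ comparators (Batcher 1968) and scanning for the longest run gives a circuit of size $O(ts+tm\log^2t)$. Since $m\le s$, this is within the claimed bound.

**Step 3: Check.** If $H$ is a Skolem circuit, return it. Otherwise obtain a counterexample and update $\mathcal V$.

**Analysis.** Consider only inputs that have a valid output. Call such an input *informative* if at least a $1/(12\ell)$ fraction of $\mathcal V$ is invalid on it.

On an uninformative input, the expected number of invalid votes is at most $(n+1)/6$. By the Chernoff bound, there are $n+1$ or more invalid votes with probability at most $2^{-n-1}$. Otherwise there are at least $t-n>\ell(n+1)$ valid votes, spread over at most $\ell$ outputs. Some valid output then beats every invalid one.

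By a union bound, with probability at least $1/2$ the circuit $H$ is correct on all uninformative inputs. In that case either the algorithm stops or $|\mathcal V|$ is multiplied by at most $1-1/(12\ell)$. The expected number of rounds is therefore $O(\ell s\log s)$. Stopping at a constant multiple of the bounds on expected time and rounds gives success probability at least $2/3$. ∎

## 6 Conclusion

For polynomially bounded ambiguity $\ell$, an NP oracle suffices to synthesize Skolem circuits with overhead $\tilde O(\ell n)$, and overhead $\ell n^{1-\varepsilon}$ would collapse the polynomial hierarchy. Under that assumption, the quadratic bound for uniquely defined variables has the best possible exponent. With $m=O(\log n)$ outputs, a further factor of $2^m$ is unavoidable for every efficient algorithm, sequential or not.

Two restrictions remain. Our reductions are randomized, and the uniquely defined instances of Corollary 1 rely on inputs with no valid output. We do not determine the optimal overhead when every input has exactly one valid output.
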